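# The Convergence Rate of the Bootstrap for Multidimensional Kernel Density Estimation with a Sample Covariance Matrix: Sharp Dependence on Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the bootstrap approximation, at a fixed point, to the law of the kernel density estimator whose window is shaped by the sample covariance matrix. We assume that the density is positive at the point and has bounded continuous second derivatives, that the kernel is radial and Lipschitz and decays exponentially with its gradient, and that $nh^d/\log n\to\infty$ and $nh^{d+4}\le1$. Without any moment assumption, we bound the Kolmogorov error of Efron's bootstrap and, at a unique nondegenerate mode, find a necessary and sufficient condition for consistency. Under a moment of any order $p>0$ we obtain an explicit almost sure rate. Over such classes, of sufficiently large radius, we also determine the minimax rate of the expected error among all procedures. Efron's bootstrap attains it when $p\le2$, and a smoothed bootstrap attains it when $p>2$.

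**Keywords:** bootstrap, kernel estimation, sample covariance matrix, heavy tails, convergence rate.

## 1. Introduction

Efron's bootstrap [1] estimates the law of a statistic by recomputing it on samples drawn from the empirical distribution. Let $X,X_1,X_2,\dots$ be independent with density $f$ on $\mathbb R^d$, and let $S=n^{-1}\sum_{i\le n}(X_i-\bar X)(X_i-\bar X)^T$. For a radial kernel $K$ and a bandwidth $h=h_n$, Fukunaga's estimator [2] is
$$f_n(x)=\frac1{nh^d\det(S)^{1/2}}\sum_{i=1}^nK\Big(\frac{S^{-1/2}(X_i-x)}h\Big).$$
Let $f_n^*(x)$ be the same expression for a bootstrap sample, with $S$ unchanged. Put
$$T_n=\sqrt{nh^d\det(S)^{1/2}}\,(f_n(x)-f(x)),\qquad T_n^*=\sqrt{nh^d\det(S)^{1/2}}\,(f_n^*(x)-f_n(x)).$$
Write $G_n(z)=P(T_n\le z)$, $G_n^*(z)=P^*(T_n^*\le z)$ and $D_n=\|G_n^*-G_n\|_\infty$.

This is the normalization used in the proof of Li and Qiu [3]. For $h=(\sqrt{\log n}/n)^{1/(d(1+\lambda))}$ they state an almost sure rate $n^{-\lambda/(2d(1+\lambda))}$, up to logarithms and an unspecified factor $M_n$. They assume no moments of $X$, and their proof treats $S$ as nonrandom.

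Much more is known for nonrandom windows. The error $(nh^d)^{-1/2}+(nh^{d+4})^{1/2}$ in probability is classical, and Edgeworth theory gives refinements for studentized and bias-corrected statistics [4, 5]. Kuffner, Lee and Young [6] optimize the rate within a family of block bootstraps. The closest work on random windows is that of Hall and Kang [7] and Imai and Nishiyama [8], who treat univariate plug-in bandwidths that concentrate around a deterministic value. Under weak moment conditions $S$ concentrates slowly or diverges, and we know of no rate for that case.

We keep the randomness of $S$ and find its effect for every moment order. It produces two new terms in the rate, which no procedure can remove. The main tool is a decoupling of $S$ from the observations near $x$ that needs no moments (Lemma 5). In contrast with the sample mean [9], the bootstrap can remain consistent when the variance is infinite.

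Several ingredients are standard. Lemma 1 is a uniform-in-bandwidth bound in the spirit of [10], and the smoothed bootstrap is discussed in [11]. The lower bounds use local perturbations as in Farrell [12] and rare distant contamination as in Bahadur and Savage [13]. For the classical inequalities and strong laws, see [14].

## 2. Main results

Put $N=nh^d$ and $b=(nh^{d+4})^{1/2}$. Matrix norms are operator norms. We use the following conditions.

a) $f\in C^2(\mathbb R^d)$, $\|f''\|\le L$ everywhere, and $f(x)\ge1/L$.

b) $K$ is a radial Lipschitz probability density, and $K(u)+|\nabla K(u)|\le Ce^{-c|u|}$ almost everywhere for some $c,C>0$.

c) $N/\log n\to\infty$ and $b\le1$.

d) $E|X-x|^p\le L$, where $p>0$.

Condition b) is narrower than the kernel condition of [3], but includes the Gaussian and Epanechnikov kernels. For a positive definite matrix $A$, define
$$N_A=N\det(A)^{1/2},\qquad \beta(A)=b\det(A)^{1/4}\|A\|,\qquad \theta_n=E\min\{1,\beta(S)\}.$$
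The positive constants $c,C$ depend only on $d,K,L,p$, except in Theorems 1(ii) and 2(ii), where they may depend on $f$. Inequalities are asserted for large $n$.

**Theorem 1.** Assume a)–c).

(i) We have $ED_n\le C(N^{-1/2}+\theta_n)$, and
$$D_n=O\Big(\sqrt{\log\log n/N}+\theta_n+h\|S\|^{1/2}\Big)\quad a.s.$$

(ii) Suppose that $x$ is the unique global maximizer of $f$ and $f''(x)$ is negative definite. Then, almost surely for all large $n$,
$$D_n\ge c\,\theta_n-CN^{-1/2}.$$
Hence, at such a point, $D_n\to0$ in probability if and only if $\beta(S)\to0$ in probability.

To make the rate explicit, put
$$\tau_n=n^{\,1-p/2+(d-1)(2-p)_+/10}\;b^{2p/5}.$$

**Theorem 2.** (i) Under a)–d), $ED_n\le C(N^{-1/2}+b+\tau_n)$, and
$$D_n=O\Big(\sqrt{\log\log n/N}+b+\tau_n\Big)\quad a.s.$$

(ii) Assume b) and c), and let $f(y)\propto(1+|y-x|^2)^{-(d+p)/2}$ with $0<p<5/2$, $p\ne2$. If $\sqrt{\log\log n/N}=o(b+\tau_n)$, then almost surely $D_n\asymp\min\{1,b+\tau_n\}$.

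Next we define a smoothed bootstrap. Let $g=n^{-1/(d+4)}$ and $\hat a=(ng^d)^{-1}\sum_iK((X_i-x)/g)$. Draw $n$ points uniformly from the ellipsoid of the form $\{y:|S^{-1/2}(y-x)|\le r\}$ that has volume $1/\hat a$. Compute the estimator $\tilde f_n(x)$ from these points, with $S$ unchanged. Let $\tilde G_n$ be the conditional distribution function of $N_S^{1/2}(\tilde f_n(x)-\hat a)$. If $\hat a=0$, put $\tilde G_n=G_n^*$.

**Theorem 3.** Assume b) and c). Let $\mathcal F_p$ be the class of densities satisfying a) and d), where $L\ge L_0(d,K,p)$. Put
$$R_n=n^{-2/(d+4)}+b+N^{-1/2}n^{-(1-2/p)_+}+\tau_n .$$
Then
$$\inf_{\hat G_n}\ \sup_{f\in\mathcal F_p}E\|\hat G_n-G_n\|_\infty\asymp\min\{1,R_n\},$$
where the infimum is over all estimators based on $X_1,\dots,X_n$. The rate is attained by $G_n^*$ if $p\le2$, and by $\tilde G_n$ if $p>2$.

The last two terms of $R_n$ are caused by $S$. Their lower bounds use pairs of densities that coincide near $x$.

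**Remarks.** The following consequences are obtained by substituting $b=N^{(d+4)/(2d)}n^{-2/d}$.

1. At $h=n^{-1/(d+2)}$, Efron's bootstrap has expected error $O(n^{-1/(d+2)})$ over $\mathcal F_p$ if
$$p\ge p_1=\frac{10(d+3)}{5d+14}.$$
For $p<p_1$, no procedure attains this rate at this bandwidth.

2. Take the bandwidth of [3] with $0<\lambda\le2/d$, the range in which the bias bound used there follows from a). For $p\ge p_1$, Theorem 2 gives the almost sure rate $n^{-\lambda/(2(1+\lambda))}$ up to logarithms. The exponent is $d$ times the one stated in [3].

3. Let $p\le2$. Uniformly consistent estimation is possible for some bandwidth satisfying c) if and only if $p>2d(d+4)/(d^2+4d+8)$. The best rate over these bandwidths and all procedures is then $n^{-r}$, where
$$r=\frac{8p-d(d+4)(2-p)}{10d+4p(d+4)}.$$
For $p=2$ this is $n^{-8/(9d+16)}$.

4. For the bivariate Cauchy density at its centre ($d=2$, $p=1$), we have $\tau_n=n^{1/5}N^{3/5}$. By Theorem 2(ii), the bootstrap is inconsistent for every bandwidth satisfying c). This density satisfies the hypotheses of [3], so those hypotheses alone do not imply $D_n\to0$.

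## 3. Several lemmas

Take $x=0$. Write $a=f(0)$, $\kappa_j=\int K^j$ and $\sigma^2=a\kappa_2$, and let $\Phi$ be the standard normal distribution function. By a), $f$ and $\nabla f$ are bounded by $C$. Hence there is a ball $B$ centred at $0$, of radius at most one and depending only on $d$ and $L$, such that $f\ge1/(2L)$ on $B$ and $P(X\in B)\le1/2$.

Put $W(y)=(1,y^T)^T(1,y^T)$, $M=n^{-1}\sum W(X_i)$ and $J=E[W(X);X\in B]$. Then $J\succeq2c_0I$ for some $c_0=c_0(d,L)>0$. We have
$$u^TSu=\min_{\alpha\in\mathbb R}\,(\alpha,u^T)M(\alpha,u^T)^T,\tag{1}$$
with the minimum at $\alpha=-u^T\bar X$. Hoeffding's inequality for the observations in $B$ gives $M\succeq c_0I$ outside an event of probability $Ce^{-cn}$. When $M\succeq c_0I$,
$$S\succeq c_0I,\qquad cV\preceq S\preceq V,\qquad\text{where }V=n^{-1}\sum X_iX_i^T.\tag{2}$$

Let $T_n(A)$ be $T_n$ with $S$ replaced by a fixed matrix $A$. Denote its distribution function, mean and variance by $H_A$, $\mu(A)$ and $\sigma^2(A)$. Define
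$$\rho(A',A)=\|A^{-1/2}A'A^{-1/2}-I\|,\qquad \ell_n=(\log n)^{d+2},\qquad\varepsilon_n=n^{-1/2}(\log n)^{d+3},$$
$$\mathcal A=\{A\succeq c_0I:\ \beta(A)\le\ell_n\}.$$
Then $P(S\notin\mathcal A)\le\theta_n+Ce^{-cn}$. Condition c) gives $h\le g$, and $\varepsilon_n=o(\min\{N^{-1/2},g^2\})$. For $A\succeq c_0I$,
$$(N_A/n)^{1/d}\le h\|A\|^{1/2}=\big(\beta(A)N_A^{-1/2}\big)^{1/2}\le\beta(A)+CN^{-1/2}.\tag{3}$$
Also $\beta(A)\ge ch^{-1/2}(h^2\|A\|)^{5/4}$, so
$$h\|A\|^{1/2}\le n^{-c}\qquad(A\in\mathcal A).\tag{4}$$
In particular, if $A\in\mathcal A$ and $\rho(A',A)\le1/2$, the observations outside $B$ contribute at most $n^{-2}$ to $T_n(A')$.

Conditions a)–c) are assumed throughout this section.

**Lemma 1.** Let $w$ be $K$ or $K^2$, and put
$$\Xi_m(A)=\sum_{i\le m}\{w(A^{-1/2}X_i)-Ew(A^{-1/2}X)\},\qquad v_A=n\det(A)^{1/2}.$$
For $y\ge1$, each of the following holds with probability at least $1-Ce^{-y}$, simultaneously for all $m\le n$.

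(i) For given $A$ and $0<\delta\le1/2$,
$$|\Xi_m(A)|+\delta^{-1}\sup_{\rho(A',A)\le\delta}|\Xi_m(A')-\Xi_m(A)|\le C(\sqrt{v_Ay}+y).$$

(ii) For given $t>0$ and all $A\succeq t^2I$,
$$|\Xi_m(A)|\le C(\sqrt{v_Ay_A}+y_A),\qquad y_A=y+\log\det(A/t^2).$$
Here $y_A/v_A\le2y/(nt^d)$.

*Proof.* (i) Since $w$ is radial, $w(A'^{-1/2}z)=w(\Gamma A^{-1/2}z)$ for a matrix $\Gamma$ with $\|\Gamma-I\|\le\delta$. For two such matrices,
$$|w(\Gamma u)-w(\Gamma'u)|\le C\|\Gamma-\Gamma'\|e^{-c|u|}.\tag{5}$$
At $u=A^{-1/2}X$, this difference has second moment at most $C\|\Gamma-\Gamma'\|^2v_A/n$. By Bernstein's maximal inequality, its centred partial sums are at most $C\|\Gamma-\Gamma'\|(\sqrt{v_Ay}+y)$ with probability at least $1-2e^{-y}$.

Take nets of mesh $2^{-j}\delta$ with at most $C2^{jd^2}$ points. Apply this bound to the links between successive nets, with $y+(d^2+1)j$ in place of $y$, and sum over $j$. Bernstein's inequality also bounds $\Xi_m(A)$ itself.

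(ii) The matrices $A\succeq t^2I$ with $\det(A/t^2)\le e^j$ have norm at most $t^2e^j$. They therefore have a $t^2/2$-net with at most $Ce^{jd^2}$ points, and this is a $1/2$-net for $\rho$. Apply (i) at each net point with $y+(d^2+1)j$ in place of $y$, and sum the probabilities. The last assertion follows from $y+2\log D\le2yD$ for $D\ge1$. ∎

In the next two lemmas $\nu,\nu'$ range over $[c_1N,n^{1-c_1}]$ for a fixed $c_1>0$, and all estimates are uniform. Fix a centred ball $B_0$ on which $K$ is not constant. Call a density $q$ *$\nu$-regular* if $q\le C\nu/n$ everywhere and $q\ge c\nu/n$ on $B_0$.

**Lemma 2.** Let $U_i$ be independent with a $\nu$-regular density, let $cn\le m\le n$, and put $Y=\nu^{-1/2}\sum_{i\le m}K(U_i)$.

(i) We have $\operatorname{Var}Y\asymp1$. If $Y^\circ$ is normal with the same mean and variance, then uniformly over bounded intervals $I$,
$$P(Y\in I)=P(Y^\circ\in I)+o(1)|I|+O(n^{-2}).$$
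In particular $P(Y\in I)\le C(|I|+n^{-2})$.

(ii) For $m=n$ and $\nu$-regular densities $q_0,q_1$,
$$\sup_z|P_{q_1}(Y\le z)-P_{q_0}(Y\le z)|\le Cn\nu^{-1/2}\int K|q_1-q_0|+C/n.$$

*Proof.* (i) The variance bound follows from regularity and $\nu/n\to0$. Let $U$ be uniform on $B_0$. The radial profile of $K$ is Lipschitz and nonconstant, so the law of $K(U)$ has an absolutely continuous component. Hence $1-|Ee^{isK(U)}|\ge c\min(s^2,1)$ for all real $s$. The law of $U_1$ contains that of $U$ with weight $c\nu/n$, so
$$|Ee^{itK(U_1)/\sqrt\nu}|^{m}\le e^{-c\min(t^2,\nu)}.\tag{6}$$

Add to $Y$ an independent centred normal variable of variance $n^{-4}$. The difference between the characteristic function of the sum and that of $Y^\circ$ tends to zero in $L^1$. On $|t|\le\sqrt\nu$ this follows from Lindeberg's theorem, (6) and dominated convergence. The rest of the line contributes $O(n^2e^{-c\nu})=o(1)$.

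The two densities therefore differ by $o(1)$ uniformly. Boundedness of the smoothed density gives $P(Y\in I)\le C(|I|+n^{-2})$. This in turn shows that the smoothing changes the distribution function by $O(n^{-2})$, and (i) follows.

(ii) Let $P_v$ correspond to $q_0+v(q_1-q_0)$, and let $Y^-$ be $Y$ without its last term. Since $\int(q_1-q_0)=0$,
$$\frac d{dv}P_v(Y\le z)=-n\int P_v\big(z-\nu^{-1/2}K(u)<Y^-\le z\big)\,(q_1-q_0)(u)\,du.\tag{7}$$
Apply (i) and integrate over $0\le v\le1$. ∎

Let $F_\nu$ be the distribution function of $\nu^{-1/2}\{\sum_{i\le n}K(U_i)-\nu\}$ when the $U_i$ are uniform on the centred ball of volume $n/\nu$. Then $\tilde G_n=F_{\hat aN_S}(\cdot/\sqrt{\hat a})$ whenever $\hat a>0$.

**Lemma 3.** Let $\alpha>0$, $\nu\le\nu'$ and $\delta=1-\nu/\nu'$. Then

(i) $\|F_\nu(\alpha\,\cdot)-F_\nu\|_\infty\le C(|\log\alpha|+n^{-2})$;

(ii) $\|F_\nu-F_{\nu'}\|_\infty\le C\delta(\nu^{-1/2}+\nu'/n)+Cn^{-2}$;

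(iii) $F_\nu(0)-F_{\nu'}(0)\ge\delta(c\nu^{-1/2}-C\nu'/n)-Cn^{-2}$.

*Proof.* Smooth $F_\nu$ as in Lemma 2, at a cost of $O(n^{-2})$, and call the result $\bar F_\nu$. Put
$$s=t/\sqrt\nu,\qquad\omega=\int(e^{isK(u)}-1)\,du,\qquad\zeta=1+\nu\omega/n,$$
where the integral is over the ball of volume $n/\nu$. The characteristic function of $F_\nu$ is $\varphi_\nu=\zeta^ne^{-is\nu}$.

The ball has radius at least $n^c$. Thus the boundary value of $K$, and its integral outside the ball, are smaller than any power of $n$. Put $\chi=\zeta^{n-1}e^{-is\nu}$. Taylor's formula and $|\zeta-1|\le|s|\nu/n$ give, for all real $t$,
$$\partial_t\varphi_\nu=\chi\sqrt\nu\,(\partial_s\omega-i\zeta)=\chi\,O(1+|t|),$$
$$\begin{aligned}\partial_\nu\varphi_\nu&=\chi\Big\{\omega-\frac s2\partial_s\omega-\frac{is}2\zeta+O(|s|n^{-2})\Big\}\\&=\chi\Big\{\frac{i(\kappa_3+o(1))t^3}{12\nu^{3/2}}+O\Big(\frac{t^4}{\nu^2}+\frac{|t|+t^2}n\Big)\Big\}.\end{aligned}$$
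Here $|\chi|$ is bounded as in (6), and $\chi\to e^{-\kappa_2t^2/2}$ for each $t$. After multiplication by the smoothing factor $e^{-t^2/(2n^4)}$, the range $|t|>\sqrt\nu$ contributes less than any power of $n$ to the inversion integrals.

Inverting the first formula gives $|z\bar F_\nu'(z)|\le C$, which proves (i). Next,
$$-\partial_\nu\bar F_\nu(z)=\frac1{2\pi}\int e^{-itz}\,\frac{\partial_\nu\varphi_\nu(t)}{it}\,e^{-t^2/(2n^4)}dt=O(\nu^{-3/2}+n^{-1}).$$
At $z=0$, dominated convergence shows that this equals
$$\nu^{-3/2}\Big\{\frac{\kappa_3}{24\pi}\int t^2e^{-\kappa_2t^2/2}dt+o(1)\Big\}+O(n^{-1}).$$
Since $\kappa_3>0$, integration from $\nu$ to $\nu'$ proves (ii) and (iii). ∎

**Lemma 4.** The following hold uniformly in $A\in\mathcal A$.

(i) $|\mu(A)|\le C\beta(A)$, $|\sigma(A)-\sigma|\le Ch\|A\|^{1/2}$, and
$$\|H_A-\Phi((\cdot-\mu(A))/\sigma(A))\|_\infty\le CN^{-1/2}.$$

(ii) $\|H_A-F_{aN_A}(\cdot/\sqrt a)\|_\infty\le C(\beta(A)+n^{-1})$.

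(iii) Outside an event of probability $C/n$, every $A'$ with $\rho(A',A)\le1/2$ satisfies
$$|T_n(A')-T_n(A)|\le C\ell_n(\rho(A',A)+n^{-1}).$$
The same bound holds for $\|H_{A'}-H_A\|_\infty$.

*Proof.* Since $K$ is even,
$$\mu(A)=nN_A^{-1/2}\int K(A^{-1/2}y/h)\{f(y)-a-y^T\nabla f(0)\}\,dy,\tag{8}$$
and the expression in braces is at most $L|y|^2/2$ in absolute value. This bounds $\mu(A)$. Also
$$\sigma^2(A)=\int K^2(u)f(hA^{1/2}u)\,du+O(N_A/n).$$
The summands of $T_n(A)$ are bounded by $CN^{-1/2}$. So (i) follows from (3), (4) and the Berry–Esseen inequality.

For (ii), the law of $T_n(A)$ is unchanged if the density of $A^{-1/2}X/h$ is replaced by its even part. That part equals $(N_A/n)\{a+O(h^2\|A\||u|^2)\}$. Compare it with the uniform density defining $F_{aN_A}$, using Lemma 2(ii).

For (iii), write $T_n(A)=N_A^{-1/2}\Xi_n(h^2A)+\mu(A)$ with $w=K$. We have $|N_{A'}/N_A-1|\le C\rho(A',A)$. By (5) and (8),
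$$|\mu(A')-\mu(A)|\le C\beta(A)\rho(A',A).$$
For the random part, apply Lemma 1(i) with $y=2\log n$ and all dyadic $\delta\in[1/n,1/2]$. The bound on the distribution functions then follows from Lemma 2(i). ∎

**Lemma 5.** On a suitable probability space there is a matrix $S'$, with the same law as $S$, such that $P(\rho(S,S')>1/2)\le Cn^{-1/2}$ and
$$\sup_z\big|P(T_n\le z,\ S'\in\mathcal A)-E[H_S(z);S\in\mathcal A]\big|\le C\varepsilon_n.$$
Here $H_S$ means $H_A$ evaluated at $A=S$.

*Proof.* Let $m,m'$ be binomial with parameters $n$ and $P(X\in B)$. Let $Y_i,Y_i'$ have the law of $X$ given $X\in B$, and let $Z_i$ have its law given $X\notin B$. Take all of these independent. Up to order, we may take the sample to be
$$Y_1,\dots,Y_m,Z_1,\dots,Z_{n-m}.$$
Compute $M'$ and $S'$ from $Y_1',\dots,Y'_{m'},Z_1,\dots,Z_{n-m'}$. Then $S'$ has the law of $S$ and is independent of $(m,Y_1,Y_2,\dots)$.

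Put $Q_k=nJ+\sum_{i\le k}W(Z_i)$ and $\delta=C\sqrt{\log n/n}$. By Hoeffding's inequality and $J\succeq2c_0I$, outside an event of probability $C/n$,
$$(1-\delta)Q_{n-m}\preceq nM\preceq(1+\delta)Q_{n-m},$$
and likewise for $M'$ and $m'$.

Let $k\le l$ be the numbers $n-m,n-m'$ in increasing order, and put $\eta=\operatorname{tr}\{Q_l^{-1}(Q_l-Q_k)\}$. Then $(1-\eta)Q_l\preceq Q_k\preceq Q_l$. Given $m$ and $m'$, the leverages $\operatorname{tr}\{Q_l^{-1}W(Z_i)\}$, $i\le l$, are exchangeable and sum to at most $d+1$. Hence
$$E\eta\le(d+1)\,E\frac{|m-m'|}{\max(l,1)}\le Cn^{-1/2}.$$
By (1), these order relations pass from $M,M'$ to $S,S'$. So, outside an event of probability $Cn^{-1/2}$,
$$\rho(S,S')\le C(\eta+\delta)\le1/2.$$

Let $T^B(A)$ be $T_n(A)$ with the kernel terms of the $Z_i$ deleted. This process is independent of $S'$. By (4), it is within $n^{-2}$ of $T_n(A)$ whenever $\rho(A,A_0)\le1/2$ for some $A_0\in\mathcal A$. We may therefore apply Lemma 4(iii) to $T^B$ conditionally on $S'$. On $\{S'\in\mathcal A\}$, outside an event of probability $Cn^{-1/2}$, this gives
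$$|T_n-T^B(S')|\le\xi:=C\ell_n(\eta+\delta).$$

Now condition on everything except the $Y_i$. This fixes $m$, $S'$ and $\xi$. Since $P(m<cn)\le Ce^{-cn}$, Lemma 2(i) yields
$$P(|T^B(S')-z|\le\xi,\ S'\in\mathcal A)\le C(E\xi+n^{-2})\le C\varepsilon_n.$$
Finally, independence and Lemma 2(i) give
$$P(T^B(S')\le z,\ S'\in\mathcal A)=E[H_S(z);S\in\mathcal A]+O(n^{-2}).\qquad∎$$

From now on, let $\gamma=n^{(2/p-1)_+}$ and $b_0=b\gamma^{1+d/4}$. Then
$$\tau_n=n(n\gamma)^{-p/2}b_0^{2p/5},\qquad\text{and }\tau_n=b_0^{2p/5}\text{ if }p\le2.\tag{9}$$

**Lemma 6.** Under d), $\theta_n\le C(b+\tau_n)$. If $p<5/2$ and $p\ne2$, it suffices that $P(|X|>t)\le Lt^{-p}$ for all $t>0$.

*Proof.* Put $\xi_i=|X_i|^2/(n\gamma)$, $\Theta=\prod_j(1+\xi_j)$ and $\Theta_i=\Theta/(1+\xi_i)$. Adding the rank-one terms one at a time gives
$$\det(V/\gamma)\le\det(I+V/\gamma)\le\Theta.$$
If $\xi_i$ is the largest of the $\xi_j$, then
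$$\|V/\gamma\|\le(1+\xi_i)\Big(1+\sum_{j\ne i}\frac{\xi_j}{1+\xi_j}\Big)\le(1+\xi_i)(1+\log\Theta_i)\le4(1+\xi_i)\Theta_i^{1/4}.$$
Since $S\preceq V$ always, $\beta(S)\le4b_0(1+\xi_i)^{5/4}\Theta_i^{1/2}$ for this $i$. Therefore
$$\theta_n\le CE\min\{1,b_0\Theta^{1/2}\}+CnE\min\{1,b_0\xi_1^{5/4}\Theta_1^{1/2}\}.\tag{10}$$

If $p\ge2$, then $E\Theta\le\exp(E|X|^2)\le C$, and the first term is at most $Cb$. If $p<2$, then $nP(\xi_1>u)\le Lu^{-p/2}$, so
$$E\Theta^{p/5}\le\exp\Big\{L\int_0^\infty(1+u)^{p/5-1}u^{-p/2}du\Big\}\le C.$$
The first term is then at most $Cb_0^{2p/5}=C\tau_n$.

For $p<5/2$ and any $v>0$, integrating the tail bound gives
$$E\min\{1,v\xi_1^{5/4}\}\le C(n\gamma)^{-p/2}v^{2p/5}.$$
Since $\Theta_1$ is independent of $\xi_1$, the second term of (10) is at most $C\tau_n$ by (9). For $p\ge5/2$ it is at most $Cb\,nE\xi_1^{5/4}\le Cb$. ∎

## 4. Proofs of the theorems

**Proof of Theorem 1.** (i) Lemmas 4(i) and 5, together with (3), give
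$$\|G_n-\Phi(\cdot/\sigma)\|_\infty\le C(N^{-1/2}+\theta_n).\tag{11}$$

Let $\Delta_n$ be the supremum of $|\Xi_n(h^2A)|/N_A$ over $A\succeq c_0I$ and $w\in\{K,K^2\}$. Lemma 1(ii) gives $E\Delta_n\le CN^{-1/2}$. For $2^{k-1}<n\le2^k$, round $\sqrt{c_0}\,h_n$ down to a dyadic number $t$. Only $O(k)$ values of $t$ occur. Apply Lemma 1(ii) to each, with sample size $2^k$ and $y=3\log k$. The Borel–Cantelli lemma gives $\Delta_n=O(\sqrt{\log\log n/N})$ almost surely.

Suppose $S\succeq c_0I$. Conditionally on the data, $T_n^*$ is a sum of independent centred terms bounded by $CN^{-1/2}$, with variance
$$\hat\sigma^2=N_S^{-1}\sum_iK^2(S^{-1/2}X_i/h)-(N_S/n)f_n(0)^2.$$
When $\hat\sigma>0$, the Berry–Esseen inequality gives
$$\|G_n^*-\Phi(\cdot/\hat\sigma)\|_\infty\le C\hat\sigma^{-1}N^{-1/2}.\tag{12}$$
If $\Delta_n+h\|S\|^{1/2}\le1$, then $|\hat\sigma^2-\sigma^2|\le C(\Delta_n+h\|S\|^{1/2})$ by (3). Since $D_n\le1$, (11) and (12) imply that on $\{S\succeq c_0I\}$,
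$$D_n\le C\big(N^{-1/2}+\theta_n+\Delta_n+\min\{1,h\|S\|^{1/2}\}\big).$$
Both assertions now follow from (2) and (3).

(ii) The density is uniformly continuous, so it vanishes at infinity. The hypothesis therefore gives $f(y)\le a-c\min(1,|y|^2)$. Consequently, for every $A$,
$$\mu(A)\le-cN_A^{1/2}\min\{1,h^2\|A\|\}=-c\min\{N_A^{1/2},\beta(A)\}.\tag{13}$$

Apply Lemma 1(ii) with $t^2=c_0h^2$ and $y=\log n$. Outside an event of probability $C/n$, the difference $T_n(A)-\mu(A)$ is $o(N_A^{1/2})$ uniformly in $A\succeq c_0I$. It is also $O(\sqrt{\log n})$ uniformly over those $A\succeq c_0I$ with $h^2\|A\|\le1$.

On $\{S'\notin\mathcal A\}$, outside an event of probability $Cn^{-1/2}$, we have $S\succeq c_0I$ and $\beta(S)\ge c\ell_n$. Then (13) and the two bounds just stated give $T_n\le-1$. By Lemma 5, for $z\ge-1$,
$$G_n(z)\ge E[H_S(z);S\in\mathcal A]+P(S\notin\mathcal A)-C\varepsilon_n.$$
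Using Lemma 4(i) and (13), we obtain
$$G_n(0)\ge\tfrac12+c\theta_n-CN^{-1/2},\qquad G_n(-1)\ge\Phi(-1/\sigma)-o(1).$$

Suppose $S\succeq c_0I$. If $\hat\sigma^2\ge\frac12\Phi(-1/\sigma)$, then (12) gives $G_n^*(0)\le\frac12+CN^{-1/2}$. Otherwise Chebyshev's inequality gives $G_n^*(-1)\le\frac12\Phi(-1/\sigma)$, so $D_n\ge c$. The asserted bound holds in both cases, and $S\succeq c_0I$ for all large $n$ almost surely. The criterion for consistency follows from this bound and (i). ∎

**Proof of Theorem 2.** (i) By Theorem 1 and Lemma 6, it remains to bound $h\|S\|^{1/2}$ almost surely.

For $p\ge2$, the strong law gives $\|S\|=O(1)$, and $h=(bN^{-1/2})^{1/2}\le b+N^{-1/2}$.

For $p<2$, the Marcinkiewicz–Zygmund law gives $\sum_{i\le n}|X_i|^2=o(n^{2/p'})$ for every $0<p'<p$. Taking $p'$ close to $p$, we get $\|S\|=O(\gamma^{1+d/4})$. Hence $h\|S\|^{1/2}=O(b_0+N^{-1/2})$. This suffices because $D_n\le1$ and $\min(1,b_0)\le\tau_n$.

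(ii) This density satisfies the tail bound of Lemma 6, so the preceding proof gives the upper bound. By Theorem 1(ii), it remains to show that $\theta_n\ge c\min\{1,b+\tau_n\}$. The bound $\theta_n\ge cb$ follows from (2).

Put $t=\max\{\gamma,(b\gamma^{(d-1)/4})^{-4/5}\}$. By (9), $n(nt)^{-p/2}=\min(1,\tau_n)$. Fix narrow disjoint cones around the coordinate vectors $e_1,\dots,e_d$. Consider the event that

- the first cone contains exactly one observation with $|X_i|^2\ge nt$;
- if $p<2$, each other cone contains exactly one observation with $|X_i|^2\ge n\gamma$.

By the multinomial formula, its probability is at least $c\min(1,\tau_n)$. On this event, (2) gives $\|S\|\ge ct$ and $\det S\ge ct\gamma^{d-1}$, and hence $\beta(S)\ge c$. The exceptional probability in (2) is negligible, so the claim follows. ∎

**Proof of Theorem 3.** *Upper bound.* For $p\le2$, use Theorem 2(i). Let $p>2$ and $\Sigma=\operatorname{Cov}X$. Then $c_0I\preceq\Sigma\preceq CI$. Put $F^0=F_{aN_\Sigma}(\cdot/\sqrt a)$. For $A\in\mathcal A$ and $|a'-a|\le a/2$, Lemma 3(i), (ii) and (3) give
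$$\|F_{a'N_A}(\cdot/\sqrt{a'})-F^0\|_\infty\le C\big(|a'-a|+N^{-1/2}\|A-\Sigma\|+\min\{1,\beta(A)\}+n^{-2}\big).$$
Apply this to $\tilde G_n$ with $a'=\hat a$, and to $G_n$ with $a'=a$ through Lemmas 4(ii) and 5. Markov's inequality handles the event $|\hat a-a|>a/2$. We obtain
$$E\|\tilde G_n-G_n\|_\infty\le C\big(E|\hat a-a|+N^{-1/2}E\|S-\Sigma\|+\theta_n+\varepsilon_n\big).$$

The bias and standard deviation of $\hat a$ are $O(g^2)$. The von Bahr–Esseen inequality states that $E|\sum\xi_i|^r\le2\sum E|\xi_i|^r$ for independent centred variables and $1\le r\le2$. It gives $E\|S-\Sigma\|\le Cn^{-1+2/\min(p,4)}$. With Lemma 6, the risk is at most $CR_n$.

*Lower bound.* Let $\mathcal R$ be the minimax risk. For $f_1,f_2\in\mathcal F_p$, with corresponding distribution functions $G_{n,1},G_{n,2}$, the triangle inequality gives Le Cam's bound
$$\mathcal R\ge\tfrac12\|G_{n,1}-G_{n,2}\|_\infty\int\min(f_1^{\otimes n},f_2^{\otimes n}).$$
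The integral is at least $c$ when the chi-square divergence or the total variation distance between $f_1$ and $f_2$ is $O(1/n)$.

Fix a smooth, radial, compactly supported density $f_0$ equal to $a_0-a_1|y|^2$ near $0$, with $a_0,a_1>0$. Its covariance $\Sigma_0$ is a multiple of $I$. All the densities below belong to $\mathcal F_p$ once $L_0$ is large enough.

*Step 1: the term $b$.* Choose a radial $\psi\in C_c^\infty$ with $\int\psi=0$, $\psi(0)=0$ and $\int K(\Sigma_0^{-1/2}y)\psi(y)\,dy>0$. Compare $f_0$ with $f_0+h^2\psi(\cdot/h)$. Their chi-square divergence and the difference of their covariances are $O(h^{d+4})=O(1/n)$. By Hoeffding's inequality and Lemmas 4(iii) and 5, under each density,
$$\|G_n-H_{\Sigma_0}\|_\infty\le C\varepsilon_n.\tag{14}$$

Apply (7) to the densities of $\Sigma_0^{-1/2}X/h$, with $\nu=N_{\Sigma_0}$ and $z=a_0\sqrt\nu$. This $z$ is within $O(1)$ of the mean of $Y^-$. By Lemma 2(i), the probability in (7) is $\nu^{-1/2}K(u)(\phi_v+o(1))+O(n^{-2})$, where $\phi_v\ge c$ is the approximating normal density at $z$. So the two values of $H_{\Sigma_0}(0)$ differ by at least
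$$cnh^{d+2}N^{-1/2}-C/n=cb-C/n.$$
Thus $b\le C(\mathcal R+\varepsilon_n)$.

*Step 2: the term $g^2$.* Take a radial $\psi\in C_c^\infty$ with $\int\psi=0$ and $\psi(0)=1$. Compare $f_0$ with $f_0+g^2\psi(\cdot/g)$. The divergence is again $O(1/n)$, and (14) again holds. By Lemma 4(ii),
$$G_n(1)=F_{aN_{\Sigma_0}}(a^{-1/2})+O(b+\varepsilon_n),$$
where $a$ is $a_0$ or $a_0+g^2$. The change of argument alters the main term by at least $cg^2$, by Lemma 2(i). The change of subscript alters it by $o(g^2)$, by Lemma 3(ii). Thus $g^2\le C(\mathcal R+b+\varepsilon_n)$.

*Step 3: a contamination model.* Let $\chi_{j,s}$ be a fixed smooth density supported in the unit ball, translated by $(3+\sqrt{ns})e_j$. For $0<q\le1$ and $s_0\ge0$, put
$$f^{(s)}=\Big(1-\frac{q+d-1}n\Big)f_0+\frac qn\chi_{1,s}+\frac1n\sum_{j=2}^d\chi_{j,s_0}.$$
We compare $s=0$ with $s=s_1$. These two densities coincide on $B$, and their total variation distance is at most $1/n$. Our choices of parameters will satisfy
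$$q(ns_1)^{p/2}\le n,\qquad(ns_0)^{p/2}\le n,\qquad s_0\le s_1,\qquad b(1+s_1)^{5/4}(1+s_0)^{(d-1)/4}\le C.\tag{15}$$
The first two inequalities ensure d).

Let $k_j$ be the number of observations from the $j$th contaminating component. The joint law of the $k_j$ does not depend on $s$. Put
$$A_s=\Sigma_0+sk_1e_1e_1^T+s_0\sum_{j\ge2}k_je_je_j^T,\qquad\Omega=\{\max_jk_j\le\log n\}.$$
Then $P(\Omega^c)=O(1/n)$. An observation $y$ from a component $\chi_{j,t}$ satisfies
$$n^{-1/2}A_s^{-1/2}y=\sqrt t\,A_s^{-1/2}e_j+O(n^{-1/2}),$$
and the first term on the right has norm at most one. Hoeffding's inequality for the remaining observations then shows that $\rho(S,A_s)\le Cn^{-1/2}\log n$ outside an event of probability $C/n$.

On $\Omega$, (15) gives $\beta(A_s)\le C(\log n)^{1+d/4}$. So $A_s$ and $S$ lie in $\mathcal A$ outside an event of probability $C/n$. By (4) and Lemma 2(i), the functions $H_A$ for the two densities differ by $O(n^{-2})$ when $A\in\mathcal A$. Lemmas 4(iii) and 5 and Le Cam's bound now give
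$$\big|E[H_{A_0}(0)-H_{A_{s_1}}(0);\Omega]\big|\le C(\mathcal R+\varepsilon_n),\tag{16}$$
where $H$ is computed under $f^{(0)}$.

*Step 4: the term $N^{-1/2}n^{-(1-2/p)_+}$.* Take $q=1$, $s_0=0$ and $s_1=n^{-(1-2/p)_+}$. Then (15) holds, and $E\beta(A_{s_1})\le Cb$. By Lemma 4(ii), we may replace each $H_A(0)$ in (16) by $F_{aN_A}(0)$ at a cost of $O(b+1/n)$.

Apply Lemma 3(iii) with $\nu=aN_{\Sigma_0}$ and $\nu'=\nu(1+k_1s_1/\|\Sigma_0\|)^{1/2}$. Since $P(k_1=1,\Omega)\ge c$ and $Ek_1=1$, the expectation in (16) is at least
$$s_1(cN^{-1/2}-Ch^d)-C(b+1/n).$$
For every $\delta>0$ we have $h^d\le h\le\delta N^{-1/2}+b/\delta$. A small $\delta$ gives $s_1N^{-1/2}\le C(\mathcal R+b+\varepsilon_n)$.

*Step 5: the term $\tau_n$.* Put $\bar s=\min\{\gamma,b^{-4/(d+4)}\}\ge1$, and take
$$q=\min(1,\tau_n),\qquad s_1=(b\bar s^{(d-1)/4})^{-4/5}\ge\bar s.$$
Let $s_0=\bar s$ if $p<2$, and $s_0=0$ otherwise. If $\bar s=\gamma$, then $(ns_1)^{p/2}=n/\tau_n$. If $\bar s<\gamma$, then $p<2$ and $s_1=\bar s$. In both cases (15) holds.

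Since $f^{(0)}$ is quadratic near $0$, (4), (8) and Lemma 4(i) give, uniformly on $\mathcal A$,
$$H_A(0)=\Phi\big(c_2\,b\det(A)^{1/4}\operatorname{tr}A\big)+o(1)$$
for a constant $c_2>0$. The main term is increasing in $A$. On $\Omega$, the difference $H_{A_{s_1}}(0)-H_{A_0}(0)$ therefore behaves as follows.

- It is zero if $k_1=0$.
- It is at least $-o(1)$ if $k_1\ge1$, an event of probability at most $q$.
- It is at least $c$ if $k_1=\dots=k_d=1$, an event of probability at least $cq$. Indeed, both arguments of $\Phi$ then lie in $[0,C]$, and they differ by at least $c_2b\det(A_{s_1})^{1/4}s_1\ge c$.

Hence (16) yields $\min(1,\tau_n)\le C(\mathcal R+\varepsilon_n)$.

Combining Steps 1, 2, 4 and 5 gives $\min(1,R_n)\le C(\mathcal R+\varepsilon_n)$. Since $\varepsilon_n=o(g^2)$ and $g^2\le\min(1,R_n)$, the theorem follows. ∎
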